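# Sharp Convergence Analysis of the Extragradient Method for Monotone Equilibrium Problems on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the extragradient method, with a constant stepsize $\lambda<1/L$, for monotone $L$-Lipschitz mixed variational inequalities on a graph. Each player has a strategy set of bounded diameter and interacts only with its neighbours. We determine what the method guarantees to an individual player, independently of the size of the network. On a chain, every residual is $O((\log n)^{-1/2})$ after $n$ iterations. On the square lattice there is no such last-iterate bound, but each residual is $O((\log n)^{-1/4})$ on time average. On the cubic lattice a player can oscillate forever. On bounded-degree trees and vertex-transitive graphs, the time-averaged residuals vanish for all problems exactly when simple random walk is recurrent. For $N$ players with arbitrary interactions, all but $O(\sqrt N/\varepsilon^2)$ iterates have every residual at most $\varepsilon$, whereas the Euclidean theory gives $O(N/\varepsilon^2)$. All these rates are optimal for the method, up to constants, when the dimensions of the strategy sets are unrestricted.

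**Keywords:** equilibrium problems; extragradient method; variational inequalities; large-scale problems; recurrence and transience

## 1. Introduction

Let $G$ be a connected, locally finite graph with vertex set $V$, finite or infinite. Write $B(S,t)$ for the set of vertices within distance $t$ of $S$. Each player $i\in V$ has a nonempty closed convex set $\mathcal C_i$, of diameter at most $D$, in a real Hilbert space $\mathcal H_i$. Put $\mathcal C=\prod_i\mathcal C_i$. A family $K$ of maps $K_i:\mathcal C\to\mathcal H_i$ is called:

1. *local* if $K_i(u)$ depends only on the $u_j$ with $j\in B(i,1)$;
2. *monotone* if $\sum_i\langle K_i(u)-K_i(v),u_i-v_i\rangle\ge0$;
3. *$L$-Lipschitz* if $\sum_i\|K_i(u)-K_i(v)\|^2\le L^2\sum_i\|u_i-v_i\|^2$.

The last two conditions are imposed on all $u,v\in\mathcal C$ that differ in finitely many coordinates.

Let $g_i$ be convex and lower semicontinuous with domain $\mathcal C_i$, and put
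$$f_i(u,y)=\langle K_i(u),y-u_i\rangle+g_i(y)-g_i(u_i).$$
We consider the equilibrium problem
$$\text{find }u^*\in\mathcal C\text{ such that }f_i(u^*,y)\ge0\quad\text{for all }i\in V,\ y\in\mathcal C_i,\tag{1}$$
where $K$ has the three properties above. For finite $V$, the bifunction $\sum_if_i(u,y_i)$ is monotone and of Lipschitz type, with constants $L/2$.

A standard method for (1) is the extragradient method of Korpelevich [1], extended to bifunctions by Tran, Muu and Nguyen [2]. For a stepsize $\lambda$, we measure the error of player $i$ by
$$\rho_i(u)=\min\Big\{1,\ \frac\lambda D\operatorname{dist}\big(0,K_i(u)+\partial g_i(u_i)\big)\Big\}.$$
If $\rho_i(u)\le\varepsilon<1$, then $f_i(u,y)\ge-\varepsilon D^2/\lambda$ for every $y\in\mathcal C_i$.

Bantaojai et al. [3] proved weak convergence of a self-adaptive inertial variant, and remarked that large problems need more iterations. Yet in their Example 3, where each variable interacts with its two neighbours on a chain, the iteration counts barely change between dimensions 50 and 200. This raises the question of the present paper: *when does the interaction graph alone guarantee convergence at a speed independent of the size of the problem?*

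The known rates do not answer it. Following [4,5], Cai, Oikonomou and Zheng [6] proved the tight Euclidean last-iterate rate for constrained monotone variational inequalities. For $N$ players it gives $\rho_i(u^n)=O(\sqrt{N/n})$, which is vacuous until $n$ is of order $N$. Size-independent estimates for games on sparse graphs are available under a contraction hypothesis [7]. The closest phenomenon that we know is due to Gallay and Slijepčević [8]. They show that bounded solutions of a class of dissipative partial differential equations approach equilibria on time average in dimensions one and two, and need not do so in higher dimensions.

We prove that, for fixed $\lambda L\in(0,1)$ and $n\ge2$, the worst cases over problems, starting points and players $o$ have the following exact orders. The dimensions of the spaces $\mathcal H_i$ are unrestricted.

**Table 1.** Worst-case residual of one player.

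| Graph | $\rho_o(u^n)$ | $\big(\frac1n\sum_{k=n+1}^{2n}\rho_o(u^k)^4\big)^{1/4}$ |
|---|---|---|
| $\mathbb Z$ | $(\log n)^{-1/2}$ | $n^{-1/4}$ |
| $\mathbb Z^2$ | $1$ | $(\log n)^{-1/4}$ |
| $\mathbb Z^d$, $d\ge3$ | $1$ | $1$ |
| complete, $N$ vertices | $\min\{1,N^{1/2}n^{-1/2}\}$ | $\min\{1,N^{1/4}n^{-1/2}\}$ |

A problem on a subgraph becomes a problem on $G$ if the other players receive singleton strategy sets. Hence the lattice upper bounds hold uniformly over finite grids of every size.

Section 2 collects the tools. Section 3 proves upper bounds in terms of volume growth and electrical capacity. Section 4 constructs matching examples. Section 5 contains applications, and Section 6 discusses the scope of the results and the algorithm of [3].

## 2. Background

For $o\in V$ and $n\ge1$, define
$$\Sigma_n(o)=\sum_{t=0}^n\frac1{|B(o,t)|},\qquad \operatorname{cap}_n(o)=\inf_\phi\Big\{\sum_{i\sim j}(\phi_i-\phi_j)^2+\frac1{n^2}\sum_i\phi_i^2\Big\}.$$
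The infimum is over finitely supported $\phi\ge0$ with $\phi_o=1$. A graph is *recurrent* if simple random walk returns to its starting point almost surely, and *transient* otherwise.

**Lemma 1** (Kirszbraun–Valentine [9]). *A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2** ([10, Chapters 2 and 3]).

(i) *$G$ is recurrent if and only if $\inf_\phi\sum_{i\sim j}(\phi_i-\phi_j)^2=0$, equivalently $\operatorname{cap}_n(o)\to0$.*

(ii) *A transient tree rooted at $o$ has finite effective resistance $R$ from $o$ to infinity. Let $\theta_x$ be the unit current flow into $x$ from its parent, with $\theta_o=1$. Then $\theta_x\ge0$, and $\theta_x=\sum_y\theta_y$ over the children $y$ of $x$. The sum $h_x$ of $\theta$ along the path from $o$ to $x$, excluding $o$, is at most $R$.*

**Lemma 3** (Thomassen [11]; see [12, Section 1] for this consequence). *Every transient vertex-transitive graph, in particular $\mathbb Z^3$, contains a transient tree.*

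Our standing conditions are:

- **(K1)** $\operatorname{diam}\mathcal C_i\le D$ for every $i$;
- **(K2)** $K$ is local, monotone and $L$-Lipschitz;
- **(K3)** $\sigma:=\lambda L\in(0,1)$.

The constants $c,C>0$ depend only on $\sigma$ and may change from line to line. In Sections 3 and 4 we translate and rescale so that $D=\lambda=1$, $L=\sigma$ and $0\in\mathcal C_i$. This leaves the residuals unchanged.

## 3. Convergence Analysis for the Algorithm

**Algorithm 1** (Extragradient method [1,2])

**Initialization:** Take $u^0\in\mathcal C$.

**Step 1:** For every $i$, compute $v_i^n=\arg\min_{y\in\mathcal C_i}\{\lambda f_i(u^n,y)+\frac12\|u_i^n-y\|^2\}$.

**Step 2:** For every $i$, compute $u_i^{n+1}=\arg\min_{y\in\mathcal C_i}\{\lambda f_i(v^n,y)+\frac12\|u_i^n-y\|^2\}$. Increase $n$ and repeat.

Nonexpansiveness of proximal maps gives $\|u_i^n-v_i^n\|\le D\rho_i(u^n)$. Thus $\rho_i$ also controls the coordinatewise version of the usual stopping test.

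A player confined to a bounded set can keep moving only by turning, and turning decreases the total squared residual. We record this by adding a small cross term, in the spirit of hypocoercivity [13]. Put $\gamma=(1-\sigma^2)/66$, $c_0=\gamma/8$, and
$$q(w)=\frac{\|w\|^2w}{1+\|w\|^2},\qquad E(u,w)=\|w\|^2+\gamma\langle q(w),u\rangle,\qquad \Psi(t)=\frac{t^2}{1+t}.$$
For $\|u\|\le1$ we have $\frac12\|w\|^2\le E(u,w)\le2\|w\|^2$. On $[0,\infty)$ the function $\Psi$ is increasing and convex, and $\Psi(t/2)\ge\Psi(t)/4$.

**Lemma 4.** *Suppose that there are finitely many players. Let $u\in\mathcal C$ and $w_i\in K_i(u)+\partial g_i(u_i)$. Let $v,u^+$ result from one iteration, and put $w^+=u-u^++K(u^+)-K(v)$. Then*
$$\sum_iE(u_i^+,w_i^+)\le\sum_i\big[E(u_i,w_i)-c_0\Psi(E(u_i,w_i))\big].$$

**Proof.** Put $a=u-v$, $b=u-u^+$ and $g=\sum_i g_i$. Then
$$w-K(u)\in\partial g(u),\qquad a-K(u)\in\partial g(v),\qquad w^+-K(u^+)\in\partial g(u^+).$$
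Adding the subgradient inequalities around the cycle $u,v,u^+$ gives
$$\langle w,a\rangle+\langle a,b-a\rangle-\langle w^+,b\rangle\ge\langle K(u)-K(u^+),b\rangle\ge0.$$
Since $\|w^+-b\|\le\sigma\|b-a\|$, polarization yields
$$\|w^+\|^2\le\|w\|^2-\|w-a\|^2-(1-\sigma^2)\|b-a\|^2.$$
This is the monotonicity of the tangent residual proved in [6], with the remainder terms retained. For $\delta_i=\|w_i-a_i\|+\|a_i-b_i\|+\|b_i-w_i^+\|$, it implies
$$11\gamma\sum_i\delta_i^2\le\|w\|^2-\|w^+\|^2.\tag{2}$$

Put $Q_i=\Psi(\|w_i\|^2)=\langle q(w_i),w_i\rangle$. Then $\|q(w_i)\|\le\sqrt{Q_i}$. The derivative of $q$ at a point of norm $s$ has norm at most $3s^2/(1+s^2)$, and $s\mapsto s^2/(1+s^2)$ is 1-Lipschitz. Hence
$$\|q(w_i^+)-q(w_i)\|\le3(\sqrt{Q_i}+\delta_i)\delta_i.$$
Using $\|u_i^+\|\le1$ and $\|b_i-w_i\|\le\delta_i$, we obtain
$$\begin{aligned}\langle q(w_i^+),u_i^+\rangle-\langle q(w_i),u_i\rangle&=\langle q(w_i^+)-q(w_i),u_i^+\rangle-\langle q(w_i),b_i\rangle\\&\le-Q_i+4\sqrt{Q_i}\,\delta_i+3\delta_i^2\le-\tfrac12Q_i+11\delta_i^2.\end{aligned}$$
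Multiply by $\gamma$, sum over $i$, and apply (2) and $Q_i\ge\frac14\Psi(E(u_i,w_i))$. □

For $n\ge1$, put
$$w^n=u^{n-1}-u^n+K(u^n)-K(v^{n-1}),\qquad e_i^n=E(u_i^n,w_i^n),\qquad e^n(S)=\sum_{i\in S}e_i^n.$$
Step 2 gives $w_i^n\in K_i(u^n)+\partial g_i(u_i^n)$, so $\rho_i(u^n)^2\le2e_i^n$.

**Lemma 5.** *For every finite $S\subset V$ and $n\ge1$, we have $e^n(S)\le8|B(S,1)|$ and*
$$e^{n+1}(S)\le\sum_{i\in B(S,2)}\big[e_i^n-c_0\Psi(e_i^n)\big].\tag{3}$$

**Proof.** Replacing $v^{n-1}$ by $u^n$ outside $B(S,1)$ does not change $w^n$ on $S$. The Lipschitz condition then gives $(\sum_S\|w_i^n\|^2)^{1/2}\le2|B(S,1)|^{1/2}$, which proves the first assertion.

Next, freeze the players outside $B(S,2)$ at $u^n$. The remaining finite problem is monotone and $\sigma$-Lipschitz. Apply Lemma 4 to the restrictions of $u^n$ and $w^n$. By locality, $v=v^n$ on $B(S,2)$, $u^+=u^{n+1}$ on $B(S,1)$, and $w^+=w^{n+1}$ on $S$. Dropping the nonnegative terms outside $S$ from the left side gives (3). □

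**Theorem 1.** *Under (K1)–(K3), for every $o\in V$ and $n\ge1$,*
$$\rho_o(u^n)^2\le\frac C{\Sigma_n(o)}.$$

**Proof.** Put $m_t=e^{n-t}(B(o,2t))$ for $0\le t<n$. We may assume $m_0>0$. For $1\le t<n$, Lemma 5 and Jensen's inequality give
$$m_{t-1}\le m_t-\frac{c_0m_t^2}{|B(o,2t)|+m_t}\le m_t-\frac{c_0m_t^2}{9|B(o,2t+1)|}.$$
Thus $1/m_{t-1}-1/m_t\ge c_0/(9|B(o,2t+1)|)$. Summing over $t$ gives $1/m_0\ge c_0(\Sigma_n(o)-3)/18$. This proves the claim if $\Sigma_n(o)\ge6$. Otherwise use $\rho_o\le1$. □

**Theorem 2.** *Assume (K1)–(K3), and let $n\ge1$.*

(i) *If $|V|=N$, then $\sum_{k\ge n}\sum_i\rho_i(u^k)^4\le CN/n$.*

(ii) *If all degrees are at most $\Delta$, then, with $C_\Delta$ depending only on $\sigma$ and $\Delta$,*
$$\frac1n\sum_{k=n+1}^{2n}\rho_o(u^k)^4\le C_\Delta\operatorname{cap}_n(o).$$

**Proof.** (i) Lemma 5 and Jensen's inequality give $e^k(V)\le8N$ and $e^{k+1}(V)\le e^k(V)-c_0e^k(V)^2/(9N)$. Hence $e^n(V)\le9N/(c_0n)$. Sum (3), with $S=V$, over $k\ge n$, and use $\rho_i(u^k)^4\le8\Psi(e_i^k)$.

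(ii) As in [8], we absorb the energy flux into the dissipation. Let $\phi$ be admissible for $\operatorname{cap}_n(o)$, and put $\bar\phi_i=\max_{B(i,2)}\phi$. Apply (3) to $S=\{\phi^2>t\}$ and integrate over $t>0$. Since $e_i^k\le8(\Delta+1)$, we get
$$\sum_i\phi_i^2e_i^{k+1}\le\sum_i\bar\phi_i^2\big[e_i^k-c_1(e_i^k)^2\big],\qquad c_1=\frac{c_0}{8\Delta+9}.$$
Put $\tau_k=\min\{1,(k-1)/n\}$ and $Z_k=\tau_k^2\sum_i\phi_i^2e_i^k$. With $a_i=\tau_{k+1}\bar\phi_i\ge b_i=\tau_k\phi_i$,
$$Z_{k+1}-Z_k\le\sum_i\big[2(a_i-b_i)a_ie_i^k-c_1(a_ie_i^k)^2\big]\le\frac2{c_1}\sum_i(a_i-b_i)^2-\frac{c_1}2\tau_{k+1}^2(e_o^k)^2.$$
Here $a_i-b_i\le\bar\phi_i-\phi_i+\phi_i/n$. Each $\bar\phi_i-\phi_i$ is a sum of at most two edge differences near $i$, so
$$\sum_i(\bar\phi_i-\phi_i)^2\le C_\Delta\sum_{i\sim j}(\phi_i-\phi_j)^2.$$
Sum over $1\le k\le2n$, use $Z_1=0\le Z_{2n+1}$, and take the infimum over $\phi$. □

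## 4. Sharpness of the Convergence Rates

Put $\alpha=\sigma/2<1/2$. We build orbits on an auxiliary graph and then distribute them among the players.

A *circuit* consists of:

- a locally finite graph $X$ of *cells*, each carrying a Hilbert space;
- a local 1-Lipschitz family $T=(T_x)$ on the product of these spaces;
- a possibly empty set of *sources*, at which $T_x=0$;
- sequences $u(k),v(k)$, $k\in\mathbb Z$, that satisfy, at every cell other than a source,

$$v_x(k)=(1-\alpha)u_x(k)+\alpha T_xu(k),\qquad u_x(k+1)=u_x(k)-\alpha v_x(k)+\alpha T_xv(k).\tag{4}$$

The *load* of $x$ is $\Lambda_x=\sup_k\max\{\|u_x(k)\|^2,\|v_x(k)\|^2\}$. A *placement* is a random map $\pi:X\to V$ with finitely many possible values. Each value must be finite-to-one and send adjacent cells to equal or adjacent vertices.

**Lemma 6.** *Suppose that $\sum_x\mathbb P(\pi(x)=i)\Lambda_x\le\Lambda$ for every $i$, and that $\pi$ always sends $X_0\subset X$ to $o$. For each $k_0\in\mathbb Z$ there are a problem on $G$ satisfying (K1)–(K3) and a starting point such that*
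$$\rho_o(u^k)^2\ge\frac c\Lambda\sum_{x\in X_0}\|u_x(k_0+k)-v_x(k_0+k)\|^2$$
*whenever $2k$ is less than the distance from $X_0$ to the sources. The sets $\mathcal C_i$ are balls, $g_i=0$ on $\mathcal C_i$, and the constraints are never active.*

**Proof.** By (4), $T_xu(k)$ and $T_xv(k)$ have norm at most $r_x=(1+2/\alpha)\sqrt{\Lambda_x}$. We may therefore compose $T_x$ with the projection onto the ball of radius $r_x$ without affecting (4).

Now run (4) at all cells, including the sources, starting from $u(k_0)$. The update is
$$u_x^+=(1-\alpha+\alpha^2)u_x-\alpha^2T_xu+\alpha T_xv.$$
Since $\alpha<1/2$, induction gives $\|u_x\|,\|v_x\|\le3r_x$ along this orbit. After $k$ iterations, both sequences agree with the given ones at every cell farther than $2k$ from the sources.

For each value $p$ of $\pi$, take a copy of the circuit with map $T^p(z)=s_pT(z/s_p)$, where $s_p=c\sqrt{\mathbb P(\pi=p)/\Lambda}$. Give cell $x$ of this copy to player $p(x)$. Let $\mathcal H_i$ be the direct sum of the spaces given to $i$, and let $\mathcal C_i$ be its ball of radius $1/2$.

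The operator $K=\alpha(I-\bigoplus_pT^p)$ is local, monotone and $\sigma$-Lipschitz. For small $c$, each player's part of the scaled orbit has norm at most $1/4$. It is therefore an orbit of Algorithm 1 with inactive constraints, and $\rho_o(u^k)=\|u_o^k-v_o^k\|$. The estimate follows. □

For placements in $\mathbb Z^2$ we use the random path
$$\xi_r=\big(\lfloor U(r+1)\rfloor,\ r-\lfloor U(r+1)\rfloor\big),\qquad r\ge0,$$
where $U$ is uniform on $[0,1)$. It is a nearest-neighbour path from the origin, and $\xi_r$ is uniform on the $r+1$ nonnegative lattice points with coordinate sum $r$.

The first construction merges slow rotations into faster ones.

**Lemma 7.** *Let $X$ be a locally finite rooted tree. Let $\beta_x\in(0,1]$ be nonincreasing away from the root, and let $\varphi_x>0$. Suppose that every cell $x$ with children satisfies*
$$\varphi_x\le\sum_{y\text{ child of }x}(1-\beta_y)\varphi_y.\tag{5}$$
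*Then $X$ carries a circuit with cell spaces $\mathbb C=\mathbb R^2$, whose sources are the childless cells, such that $\Lambda_x\le C\varphi_x/\beta_x$ and $|u_x(k)-v_x(k)|^2\ge\varphi_x/4$ for all $k$.*

**Proof.** Let $\omega\in\{2\pi2^{-j}:j\ge1\}$ be small, put $\zeta=e^{\mathrm i\omega}$, and define
$$a=\frac{\alpha(\zeta-\alpha)}{\zeta-1+\alpha-\alpha^2},\qquad b=(1-\alpha)a+\alpha.$$
The sequences $a\zeta^k$ and $b\zeta^k$ solve (4) at a cell for which $T_xu(k)=T_xv(k-1)=\zeta^k$.

Both $a$ and $b/\zeta$ are rational in $\zeta$ with real coefficients. Both have value $1$ and derivative $-1/\alpha$ at $\zeta=1$. Their moduli are even in $\omega$ and their arguments are odd. Consequently
$$|a|,|b|=1+O(\omega^2),\qquad\arg\frac b{a\zeta}=O(\omega^3),\qquad|a-b|=\omega+O(\omega^2).$$
Distinct powers of $\zeta$ are at least $\omega/2$ apart, and $|P-Q|^2\ge|P||Q|\,\big|P/|P|-Q/|Q|\big|^2$ for nonzero $P,Q$. Hence there is $C_1$ such that $C_1\omega^2\le1$ implies $|a|,|b|\le2$, $|a-b|\ge\omega/2$, and
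$$|P-Q|^2\ge(1-C_1\omega^2)|\zeta^k-\zeta^l|^2\tag{6}$$
for all $P\in\{a\zeta^k,b\zeta^{k-1}\}$ and $Q\in\{a\zeta^l,b\zeta^{l-1}\}$.

Let $\omega_x$ be the largest of these frequencies with $C_1\omega_x^2\le\beta_x$. Put
$$A_x=\sqrt{\varphi_x}/\omega_x,\qquad u_x(k)=A_xa_x\zeta_x^k,\qquad v_x(k)=A_xb_x\zeta_x^k.$$
We require $T_x$ to send both $(u_y(k))_y$ and $(v_y(k-1))_y$ to $A_x\zeta_x^k$, where $y$ ranges over the children of $x$. Since $\omega_x/\omega_y$ is an integer,
$$|\zeta_x^k-\zeta_x^l|/\omega_x\le|\zeta_y^k-\zeta_y^l|/\omega_y.$$
By (5) and (6), the prescription is well defined and nonexpansive. Extend it by Lemma 1. Different cells have disjoint sets of children, so $T$ is 1-Lipschitz. The asserted bounds follow from $\omega_x^2\ge c\beta_x$ and $|a_x-b_x|\ge\omega_x/2$. □

**Theorem 3.** *There are problems satisfying (K1)–(K3), and starting points, with the following properties.*

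(i) *If $G$ contains a transient tree rooted at $o$, with effective resistance $R$, then $\rho_o(u^k)^4\ge c/(1+R)$ for all $k\ge0$, and $(u_o^k)$ is periodic and nonconstant.*

(ii) *Given $n\ge2$, the quantity $\min_{0\le k\le n}\rho_o(u^k)^4$ is at least $c/n$ on $\mathbb Z$, at least $c/\log n$ on $\mathbb Z^2$, and at least $c\min\{1,N/n^2\}$ on the complete graph with $N$ vertices.*

**Proof.** (i) Use Lemma 2(ii) and discard the vertices with $\theta_x=0$. Every remaining vertex has a child. Put
$$R'=1+R,\qquad\varphi_x=\theta_x(1+h_x/R'),\qquad\beta_x=\theta_x/(2R').$$
For a child $y$ of $x$,
$$(1-\beta_y)(1+h_y/R')\ge1+h_y/R'-2\beta_y=1+h_x/R',$$
so (5) holds.

Attach above $o$ a path $X_0$ of $m=\lfloor\sqrt{R'}\rfloor$ new cells. On it take $\beta=1/(2m)$ and define $\varphi$ by equality in (5), so that $1/4\le\varphi\le1$. Place $X_0$ at $o$ and every other cell at itself. Lemma 7 gives $\Lambda\le C(R'+m^2)\le CR'$. There are no sources, so Lemma 6 gives $\rho_o(u^k)^2\ge cm/R'$ for every $k$. The finitely many cells of player $o$ rotate with integer periods.

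(ii) Take the path of cells $h=1-m,\dots,2n+1$, rooted at $1-m$, and place $X_0=\{h\le0\}$ at $o$. Put $\beta_h=1/(2m)$ on $X_0$. For $h\ge1$ put $\beta_h=\min\{1/(2m),b_h\}$, where the $b_h$ are nonincreasing and sum to $1/2$. Set $\varphi_{2n+1}=1$ and impose equality in (5), so that $1/4\le\varphi_h\le1$.

The total load of $X_0$ is at most $Cm^2$, and $\Lambda_h\le C(m+1/b_h)$ for $h\ge1$. Choose the remaining data as follows.

- On $\mathbb Z$, take $b_h=1/(4n+2)$, $m=\lceil\sqrt n\rceil$ and $\pi(h)=h$.
- On $\mathbb Z^2$, put $H=\sum_{h=1}^{2n+1}1/h$, and take $b_h=1/(2Hh)$, $m=\lceil\sqrt H\rceil$ and $\pi(h)=\xi_h$.
- On the complete graph, take $b_h=1/(4n+2)$ and $m=\lceil n/\sqrt N\rceil$. Send all cells $h\ge1$ to one uniformly random vertex.

In each case $\Lambda\le Cm^2$. Lemma 6 gives $\rho_o(u^k)^2\ge c/m$ for $k\le n$. □

To match Theorem 1, we concentrate the residual in time as well as in space. A *lane with input $y$* is a path of cells $h=1,2,\dots$ satisfying (4) with $T_hu=u_{h-1}$, where $u_0(k)=v_0(k-1)=y(k)$. It acts as an approximate delay.

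**Lemma 8.** *Let $y$ be a smooth curve in a Hilbert space, defined on $\mathbb R$, with $\|y^{(p)}\|\le A\omega^p$ for $0\le p\le3$, where $0<\omega\le1$. The lane equations have a solution bounded by $CA$ such that*
$$\|P-Q-y(k-h/\alpha)+y(l-h/\alpha)\|\le CA(h\omega^2+\omega)\min\{1,\omega|k-l|\}\tag{7}$$
*for all $h\ge1$, integers $k\ne l$, $P\in\{u_h(k),v_h(k-1)\}$ and $Q\in\{u_h(l),v_h(l-1)\}$.*

**Proof.** For real $s$ put $u_0(s)=y(s)$ and $u_{-1}(s)=y(s)+(y(s+1)-y(s))/\alpha$. Define $v_h=(1-\alpha)u_h+\alpha u_{h-1}$ for $h\ge0$. Then $v_0(s)=y(s+1)$, and the lane equations become
$$u_h(s+1)=(1-\alpha+\alpha^2)u_h(s)+(\alpha-2\alpha^2)u_{h-1}(s)+\alpha^2u_{h-2}(s).$$
The coefficients form a probability distribution on $\{0,1,2\}$ with mean $\alpha$. Let $S_j$ be the random walk from $0$ with these steps, and let $\tau$ be the first time that $S_j\ge h$. Conditioning on the first step shows that
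$$u_h(s)=\mathbb E\,u_{h-S_\tau}(s-\tau)$$
is a solution. It satisfies $\|u_h^{(p)}\|\le CA\omega^p$ for $p\le3$.

By Wald's identities, $Z=S_\tau/\alpha-\tau$ has mean zero and $\mathbb EZ^2\le Ch$. Also $u_{-1}(s)=y(s+1/\alpha)+O(A\omega^2)$. Taylor's formula gives
$$u_h(s)=\mathbb E\,y(s-h/\alpha+Z)+O(A\omega^2)=y(s-h/\alpha)+O(hA\omega^2).$$
The same argument, applied to $y'$, bounds the derivative of $u_h(s)-y(s-h/\alpha)$ by $ChA\omega^3$. This proves (7) for $P=u_h(k)$ and $Q=u_h(l)$.

Finally, the differences $r_h(k)=v_h(k)-u_h(k+1)$ are uniformly bounded, vanish for $h=0$, and satisfy
$$r_h(k+1)=\alpha\big(r_h(k)-r_{h-1}(k)\big)-\big(u_h(k+2)-2u_h(k+1)+u_h(k)\big).$$
Hence $(1-2\alpha)\sup_{h,k}\|r_h(k)\|\le CA\omega^2$. Since $\omega\le\min\{1,\omega|k-l|\}$, the other cases of (7) follow. □

**Theorem 4.** *Let $G$ be the grid $\{0,\dots,M-1\}^d$ with $d\in\{1,2\}$, and let $o$ be the origin. For every $n\ge1$ there are a problem satisfying (K1)–(K3) and a starting point such that*
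$$\rho_o(u^n)^2\ge\frac c{\Sigma_n(o)}.$$

**Proof.** A pulse will pass through stages $J,J-1,\dots,0$. Between stages it is cut into two halves and its frequency is raised. The halves then travel along lanes of different lengths and arrive together.

*Step 1: Parameters.* Put $N=M^d$ and $m=m_0\lceil\Sigma_n(o)\rceil$, where the integer $m_0$ is chosen below. Let $J\ge1$ be the least integer with $2^Jm>2n$. Since $\Sigma_n(o)\ge n/N$, we have $2^J\le4N$. If $d=1$, then $\Sigma_n(o)\ge\log(n+2)$, so $J+1\le Cm$.

For $0\le j\le J$ define
$$W_j=\min\{2^{3j/2},\ (2^jm)^d,\ 2^{(j-J)/2}N\}.$$
The preceding bounds give
$$\tfrac12\le W_0\le1,\qquad\sqrt2\le W_{j+1}/W_j\le4,\qquad\sum_j2^j/W_j\le C.\tag{8}$$
For $\eta>0$, put
$$t_j=m\lceil2^{0.9j}\rceil,\qquad\ell_0=4m,\qquad\ell_j=2\ell_{j-1}+4t_j,\qquad\omega_j^2=\frac\eta{mW_j}.$$
Then $2^jm\le\ell_j\le C2^jm$. The numbers $\epsilon_j=\ell_j\omega_j^2+\omega_j+(t_j\omega_j)^{-2}$ satisfy
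$$\sum_j\epsilon_j\le C\big(\eta+\sqrt\eta+1/(\eta m_0)\big).$$
Let $C_2\ge1$ be the constant required in Steps 3 and 4. It does not depend on $\eta$ or $m_0$. Fix $\eta$ small and then $m_0$ large, so that $C_2\sum_j\epsilon_j\le1/4$. Define amplitudes by
$$A_0\omega_0=1,\qquad A_j\omega_j=\sqrt2\,\big(1-C_2(\epsilon_j+\epsilon_{j+1})\big)A_{j+1}\omega_{j+1}.\tag{9}$$
It follows that $A_j^2\omega_j^2\le4\cdot2^{-j}$.

*Step 2: Pulses and lanes.* Translates of a Gaussian give a smooth curve $\Gamma$ in $L^2(\mathbb R)$, with bounded derivatives, such that $\langle\Gamma(s),\Gamma(s+x)\rangle=e^{-x^2}$. For real $a,b$,
$$\|a\Gamma(s)-b\Gamma(s+x)\|^2=(a^2+b^2)(1-e^{-x^2})+(a-b)^2e^{-x^2}.\tag{10}$$
Put $\nu(x)=(2-2e^{-x^2})^{1/2}$. We use the elementary bounds $\nu(x)\ge\min\{1,|x|\}$, $x^2e^{-x^2}\le\nu(x)^2$, and $\nu(tx)\le t\nu(x)$ for $t\ge1$.

Define intervals $I_j$ of length $\ell_j/\alpha$ as follows. Take $I_0=[0,4m/\alpha]$, and let $I_{j+1}$ be concentric with
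$$U_j=(I_j-\ell_j/\alpha)\cup(I_j-2\ell_j/\alpha).$$
Choose smooth $\chi_j:\mathbb R\to[0,1]$, supported in $I_j$, with $|\chi_j^{(p)}|\le Ct_j^{-p}$ for $p\le3$. Require $\chi_j=1$ at the points of $I_j$ at distance at least $t_j/\alpha$ from its endpoints. Then $\chi_{j+1}=1$ within distance $t_{j+1}/\alpha$ of $U_j$.

Put $z_j(s)=A_j\chi_j(s)\Gamma(\omega_js)$. Since $t_j\omega_j\ge1$, we have $\|z_j^{(p)}\|\le CA_j\omega_j^p$ for $p\le3$. Stage $j$ consists of two lanes, with $\ell_j$ and $2\ell_j$ cells, whose inputs are the two components of
$$Y_j(s)=\big(z_j(s+\ell_j/\alpha),\ z_j(s+2\ell_j/\alpha)\big).$$
Use the solutions from Lemma 8. The curve $Y_j$ vanishes outside $U_j$, and its two components are never simultaneously nonzero.

*Step 3: Connecting the stages.* Fix $j<J$. Let $P_k$ be either the pair of values $u(k)$ or the pair of values $v(k-1)$ at the two last cells of stage $j+1$. We claim that, for all such choices,
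$$\|Y_j(k)-Y_j(l)\|\le\|P_k-P_l\|.\tag{11}$$
We may assume $k\ne l$ and $k\in U_j$. Put $x=\omega_{j+1}(k-l)$. By (7),
$$\|P_k-P_l\|\ge\sqrt2\,\big(\|z_{j+1}(k)-z_{j+1}(l)\|-C\epsilon_{j+1}A_{j+1}\nu(x)\big).\tag{12}$$

Suppose first that $\chi_{j+1}(l)=1$. The right side of (12) then equals $\sqrt2(1-C\epsilon_{j+1})A_{j+1}\nu(x)$. Applying (10) to the two components of $Y_j$ gives
$$\|Y_j(k)-Y_j(l)\|\le(1+C\epsilon_j)A_j\nu(\omega_j(k-l))\le(1+C\epsilon_j)A_j\frac{\omega_j}{\omega_{j+1}}\nu(x).$$
Thus (9) implies (11) if $C_2$ is large.

Suppose next that $\chi_{j+1}(l)<1$. Then $Y_j(l)=0$ and $|k-l|\ge t_{j+1}$, so $e^{-x^2}\le x^{-2}\le\epsilon_{j+1}$. By (10) and (12),
$$\|P_k-P_l\|\ge\sqrt2(1-C\epsilon_{j+1})A_{j+1}\ge A_j\ge\|Y_j(k)\|,$$
where we used (9) and $\omega_j\ge\omega_{j+1}$. This proves (11).

By Lemma 1, the prescription $P_k\mapsto Y_j(k)$ extends to a nonexpansive map. Use this map as $T$ at the two first cells of stage $j$. We obtain a circuit whose sources are the first cells of stage $J$. Their distance from stage $0$ is at least $\ell_J>2n$.

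*Step 4: The residual.* Let $X_0$ be stage $0$. For $m<h\le3m$, the input of its short lane has cutoff factor $1$ at the times $-h/\alpha$ and $1-h/\alpha$. Applying (7) with $k=0$ and $l=1$ gives
$$\|u_h(0)-v_h(0)\|\ge(1-C\epsilon_0)A_0\omega_0\ge\tfrac12.$$
Hence $\sum_{x\in X_0}\|u_x(0)-v_x(0)\|^2\ge m/2$.

*Step 5: Placement.* Give the cells of stage $0$ the position $W_0^{1/d}$. In a lane of stage $j\ge1$ with $\ell$ cells, give cell $h$ the position
$$W_j^{1/d}-\frac h\ell\big(W_j^{1/d}-W_{j-1}^{1/d}\big).$$
All positions lie in $(0,M]$. Those of adjacent cells differ by at most $1$, because $W_j^{1/d}\le\ell_j$. Place a cell with position in $(r,r+1]$ at $r$ if $d=1$, and at $\xi_r$ if $d=2$. In particular, $X_0$ is placed at $o$.

A cell of stage $j$ has load at most $CA_j^2\le Cm2^{-j}W_j$. Thus $X_0$ has total load at most $Cm^2$. By (8), a stage $j\ge1$ has at most $C\ell_jW_j^{-1/d}$ cells with positions in $(r,r+1]$. It has any such cell only if $W_j^{1/d}$ is comparable to $r+1$, which holds for boundedly many $j$.

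The total load in $(r,r+1]$ is therefore at most $Cm^2(r+1)^{d-1}$. It is spread evenly over $(r+1)^{d-1}$ vertices, so $\Lambda\le Cm^2$. Lemma 6 with $k_0=-n$ gives $\rho_o(u^n)^2\ge c/m$. □

**Proof of Table 1.** On $\mathbb Z$ we have $\Sigma_n(o)\ge c\log n$, and on $N$ vertices we have $\Sigma_n(o)\ge n/N$. The test functions
$$\phi_i=\Big(1-\frac{|i|}n\Big)_+\quad\text{and}\quad\phi_i=\Big(1-\frac{\log(1+|i|)}{\log(1+\sqrt n)}\Big)_+$$
give $\operatorname{cap}_n\le C/n$ on $\mathbb Z$ and $\operatorname{cap}_n\le C/\log n$ on $\mathbb Z^2$. Theorems 1 and 2, together with $\rho_o\le1$, now give all the upper bounds.

Theorem 3(ii), with $2n$ in place of $n$, gives the time-averaged lower bounds on $\mathbb Z$, $\mathbb Z^2$ and the complete graph. Theorem 3(i) and Lemma 3 give both entries for $d\ge3$. Theorem 4 with $M=n+1$ gives the last-iterate lower bounds on $\mathbb Z$ and $\mathbb Z^2$. Finally, the complete graph contains the square grid with $M=\lfloor\sqrt N\rfloor$, on which $\Sigma_n(o)\le C(1+n/N)$. □

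## 5. Applications to Equilibrium and Fixed Point Problems

**Corollary 1.** *Let $G$ be a tree of bounded degree or a vertex-transitive graph, and fix $\sigma\in(0,1)$. The following are equivalent:*

(i) *$G$ is recurrent.*

(ii) *For every problem satisfying (K1)–(K3), every starting point and every player $o$, we have $\rho_o(u^n)\to0$ along a set of indices of density one.*

(iii) *For every such problem, starting point and player, $\liminf_n\rho_o(u^n)=0$.*

**Proof.** Under (i), Theorem 2(ii) and Lemma 2(i) show that the averages of $\rho_o(u^k)^4$ over dyadic blocks tend to zero. The Cesàro means then tend to zero, which gives (ii). Clearly (ii) implies (iii). If $G$ is transient, it contains a transient tree, either by hypothesis or by Lemma 3. Theorem 3(i) then contradicts (iii). □

Now consider a game in which player $i$ minimizes $J_i(u)+g_i(u_i)$, with $J_i$ convex and differentiable in $u_i$. Put $K_i=\nabla_{u_i}J_i$. If $\max_i\rho_i(u)\le\varepsilon<1$, then $u$ is an $(\varepsilon D^2/\lambda)$-Nash equilibrium. Locality is no restriction on the complete graph, so the next upper bound covers all monotone Lipschitz games with bounded strategy sets.

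**Corollary 2.** *Assume (K1)–(K3) with $N$ players, and let $0<\varepsilon<1$. Then $\max_i\rho_i(u^k)\le\varepsilon$ for all but at most $C\sqrt N/\varepsilon^2$ indices $k$.*

*For $\varepsilon\le c$, there is a variational inequality satisfying these conditions for which this test fails at every $k\le c\sqrt N/\varepsilon^2$. There is another for which it fails at some $k\ge cN/\varepsilon^2$.*

**Proof.** By Theorem 2(i), the test fails at most $n+CN/(n\varepsilon^4)$ times. Take $n=\lceil\sqrt N/\varepsilon^2\rceil$. The examples come from Theorem 3(ii) and the last row of Table 1. □

**Corollary 3.** *Let $G$ be a finite path, and assume (K1). Let $T:\mathcal C\to\mathcal C$ be a local $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, and let $0<\lambda<(1-\kappa)/2$. Then the iteration*
$$v^n=(1-\lambda)u^n+\lambda Tu^n,\qquad u^{n+1}=P_{\mathcal C}\big[u^n-\lambda(v^n-Tv^n)\big],\qquad u^0\in\mathcal C,$$
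*satisfies $\max_i\|u_i^n-T_iu^n\|\le CD/(\lambda\sqrt{\log n})$ for $n\ge2$, with $C$ independent of the length of the path.*

**Proof.** Strict pseudo-contractivity means that $K=I-T$ is $\frac{1-\kappa}2$-cocoercive. Hence $K$ is monotone and $\frac2{1-\kappa}$-Lipschitz. Apply Theorem 1 and $\lambda\|u_i^n-T_iu^n\|=\|u_i^n-v_i^n\|\le D\rho_i(u^n)$. □

## 6. Discussion

**(1) The lattice lower bounds also apply to the algorithm of [3]** when its initial stepsize and adaptation parameter satisfy $\lambda_0L\le\mu$. For a fixed number of iterations our examples can be taken finite, by cutting the tree in Theorem 3(i) at a large depth. Their constraints are inactive, so the half-space in [3] is the whole space. The condition $\lambda_0L\le\mu$ keeps the stepsize constant. Without inertia, the two methods therefore coincide.

To include inertia, place $p$ identical disjoint copies in the lattice. The safeguard of [3] bounds the inertial displacement of each copy by $\epsilon_n/\sqrt p$, where $(\epsilon_n)$ is its prescribed summable sequence. By continuity, the lower bounds persist for large $p$.

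**(2) The upper bounds do not extend to the global stepsize rule of [3] with arbitrary $\lambda_0$.** Take $\mathcal C_i=[-1,1]$, $K_0(u)=u_0$, and $K_i(u)=\delta=\sqrt{2/(\mu N)}$ for $1\le i\le N$. Start every coordinate at $1$, with $\lambda_0=1$ and no inertia. For the first $\lfloor2/\delta\rfloor$ iterations the candidate stepsize is $\mu(2+N\delta^2)/2>1$. Thus the stepsize stays at $1$, and player $0$ stays at $1$ for $\lfloor\sqrt{2\mu N}\rfloor$ iterations, although the players do not interact.

**(3) The examples are variational inequalities.** In Theorems 3(ii) and 4 the dimensions of the strategy sets are not uniformly bounded. Non-convergence on transient trees needs no large dimension. Omitting the added path in Theorem 3(i) gives a game with planar discs as strategy sets, quadratic costs in each player's own variable, and $\rho_o(u^k)^2\ge c/(1+R)$ for all $k$.

**(4) Some cases are not settled here.** The upper bounds use monotonicity and bounded strategy sets. They do not cover general pseudomonotone bifunctions or the unbounded feasible set of [3, Example 3]. Recurrence suffices for time-averaged convergence on every graph of bounded degree. We prove the converse only for graphs containing a transient tree, and not every transient graph contains one [12].
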